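# Second-order non-parametric classification via threshold labels in expand-and-sparsify representation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *expand-and-sparsify* (EaS) representation with empirical $k$-thresholding, the threshold of each unit is set by a single training point. The existing classifier ignores the label of that point and averages labels over the unit's response region. We ask what happens if each unit keeps this one label and nothing else. We show that a majority vote of the active units then has no first-order bias, however irregular the input density is. Suppose the data lie on a $d_0$-dimensional manifold, with a density that is only bounded above and below. For every Hölder exponent $\beta\le2$, the vote attains the minimax-optimal rate $n^{-\beta/(2\beta+d_0)}$, and it attains faster rates under a margin condition. Previous guarantees for EaS classifiers stop at $\beta=1$. We also prove a converse. For a linear conditional probability function on the sphere, our classifier has excess risk $O(n^{-4/(4+d_0)})$. The worst-case excess risk is $\Omega(n^{-2/(2+d_0)})$ for both region-averaging EaS classifiers, for weighted nearest neighbors, and for bounded rank-weighted readouts whose weights do not concentrate at the threshold.

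## 1 Introduction

Many non-parametric classifiers estimate $\eta(x)=\Pr(y=1|x)$ by averaging the labels of training points within some distance $h$ of $x$. If $\eta$ is Lipschitz, the bias is $O(h)$. If $\eta$ is twice differentiable one hopes for $O(h^2)$, but this requires the averaged points to be centered at $x$. A symmetric neighborhood does not ensure that, since it contains more points on the side where the input density is higher. For this reason, second-order results for nearest neighbors and random forests assume a smooth density.

Expand-and-sparsify (EaS) representation, a model of the olfactory circuit of the fly, obtains its neighborhoods from random projections. An input $x\in\mathcal S^{d-1}$ is mapped to $m$ responses $\theta_j\cdot x$, and about $k\ll m$ of the $m$ units become active. Under the *empirical $k$-thresholding* scheme of Sinha [2024], unit $j$ is active when $\theta_j\cdot x$ reaches the $\ell$-th largest of its responses to $n$ training points, where $\ell=\lceil nk/m\rceil$. The inputs that activate a unit form its *response region*. Sinha's classifier sets the thresholds on one sample and discards the labels of that sample. It then uses a second sample to estimate the average label in each region.

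Every empirical threshold is attained by one training point, whose label we call the *threshold label* of the unit. Can one classify with the threshold labels alone? This seems a poor choice, since it replaces an average over the region by one noisy bit from its edge. We show that it gives a polynomially better rate.

The reason is a cancellation. Suppose that, in one dimension, the density increases to the right. Regions on the left are then longer, so $x$ activates more units on its left. Each threshold point, however, is more likely to be at the right end of its region. These two effects cancel. Region averages also move to the right, but only by a third as much. We prove that the cancellation holds for every sample and in every dimension, up to a curvature term.

Our contributions are the following.

- We give an EaS classifier that stores one label per unit. It uses no sample splitting and no selection among the active units.
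- We prove the rate $n^{-\beta(1+\alpha)/(2\beta+d_0)}$ for all $\beta\le2$ and all margin exponents $\alpha\ge0$. There is no logarithmic factor, and the density need not be continuous.
- We show that a rank-weighted readout can beat the $\beta=1$ rate only if its weights concentrate at the threshold. The same barrier holds for both classifiers of Sinha [2024] and for weighted nearest neighbors, even with signed weights.

Section 2 reviews earlier work. Section 3 presents the algorithm and its convergence rate, section 4 presents the lower bound, and section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Related work

Dasgupta and Tosh [2020] proved that linear functions of EaS codes approximate Lipschitz functions, and that thresholding at known quantiles adapts to manifolds. Sinha [2024], the work closest to ours, introduced empirical thresholds and obtained the classification rate $n^{-\beta/(2\beta+d_0)}$. The assumption there is $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$, which forces $\eta$ to be locally constant when $\beta>1$. Sinha and Tosh [2026] treat density estimation under the same kind of condition, as well as mode estimation. Asghari et al. [2026] study learned projections.

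Estimators whose leading bias does not depend on the input density are called design-adaptive. Local linear regression is the standard example [Fan, 1992], and it extends to manifolds [Bickel and Li, 2007]. Audibert and Tsybakov [2007] used local polynomials to obtain the exponent $\beta(1+\alpha)/(2\beta+d_0)$ in Euclidean space, so the exponent itself is not new. Nonnegative design-adaptive weights can be built from spacings on the line [Gasser and Müller, 1979], or by solving an optimization problem at each query [Hall and Presnell, 1999]. Among plain averaging rules, weighted nearest neighbors [Samworth, 2012] and random tessellation forests [Mourtada et al., 2020, O'Reilly and Tran, 2024] reach second-order rates under smoothness assumptions on the density. Our classifier is a plain vote and needs no such assumption.

The cancellation has its origin in computational geometry. Sibson [1980] expressed a point of $\mathbb R^d$ as a convex combination of its Voronoi neighbors, and Boissonnat and Flötotto [2004] gave an approximate version on surfaces. Building on Aurenhammer [1988], Claverol et al. [2024, Theorem 6] extended Sibson's formula to Voronoi diagrams of every order. They suggested that it might help with inaccurate measurements, but gave no statistical analysis. Our Lemma 3.1 is a Gaussian analogue of their formula, proved by integration by parts [Stein, 1981]. To our knowledge, its connection with EaS, the variance bounds, the resulting risk bound and the converse are new.

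## 3 Algorithm 1

Let $D_n=\{(x_i,y_i)\}_{i=1}^n\subset\mathcal S^{d-1}\times\{0,1\}$ be an i.i.d. sample with input distribution $\mu$, and let $L^*$ be the Bayes error. We write $B(x,\rho)$ for a closed Euclidean ball and $\nu$ for $N(0,I_d)$.

For $\theta\in\mathbb R^d$, sort the sample by decreasing $\theta\cdot x_i$. Denote the $r$-th pair by $(x_{(r)}(\theta),y_{(r)}(\theta))$ and put $\tau_r(\theta)=\theta\cdot x_{(r)}(\theta)$. With $\ell=\lceil nk/m\rceil$, the empirical threshold of Sinha [2024] is exactly $\tau_\ell$.

---

**Algorithm 1** Training set $D_n$, width $m$, sparsity $k$, window length $s$, test point $x$.

**Train.** For $j=1,\dots,m$, draw $\theta_j\sim\nu$ independently. Store $\tau_\ell(\theta_j)$ and $w(\theta_j)$, where
$$w(\theta)=\frac1s\sum_{r=\ell}^{\ell+s-1}y_{(r)}(\theta).$$

**Infer.** Set $\mathtt{eas}[j]=\mathbb I[\theta_j\cdot x\ge\tau_\ell(\theta_j)]$ and return
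$$g(x)=\mathbb I\Big[\sum_{j=1}^m\mathtt{eas}[j]\,\big(w(\theta_j)-\tfrac12\big)\ge0\Big].$$

---

For $s=1$, this is the majority vote of the threshold labels. A short window $s>1$ serves only to reduce the number of units.

Fix a test point $x$ and let $A_r=\{\theta:\theta\cdot x\ge\tau_r(\theta)\}$. Unit $j$ is active exactly when $\theta_j\in A_\ell$. The following identity makes no assumption about how the sample was generated.

**Lemma 3.1.** *Let $x,x_1,\dots,x_n\in\mathcal S^{d-1}$ be distinct, let $1\le r\le n$, and let $\theta\sim\nu$. Then*
$$\mathbb E_\theta\big[(x-x_{(r)}(\theta))\,\mathbb I[\theta\in A_r]\big]=\mathbb E_\theta\big[\theta\,(\theta\cdot x-\tau_r(\theta))_+\big].\tag{1}$$

*Proof.* The function $F(\theta)=(\theta\cdot x-\tau_r(\theta))_+$ is Lipschitz. Outside finitely many hyperplanes, the order of the $n+1$ responses is locally constant, and so $\nabla F=(x-x_{(r)})\mathbb I[\theta\in A_r]$. Gaussian integration by parts gives $\mathbb E\nabla F(\theta)=\mathbb E[\theta F(\theta)]$. $\square$

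The right side of (1) involves only the amount by which an active unit exceeds its threshold. On a manifold, this amount is quadratic in the neighborhood size.

### 3.1 Manifold and smoothness assumptions

Let $M\subset\mathcal S^{d-1}$ be a compact smooth submanifold without boundary, of dimension $d_0\ge1$. We assume that $\mu$ has a measurable density $f$ on $M$ with $0<f_{\min}\le f\le f_{\max}$. This is the almost-uniformity assumption of Dasgupta and Tosh [2020] and Sinha [2024].

**Definition 3.2.** For $0<\beta\le2$, we call $\eta$ *$(L,\beta)$-smooth* if for each $x\in M$ there is $v_x\in\mathbb R^d$ with $\|v_x\|\le L$ and
$$|\eta(x')-\eta(x)-v_x\cdot(x'-x)|\le L\|x'-x\|^\beta\quad\text{for all }x'\in M.$$
The *margin condition* with exponent $\alpha\ge0$ requires $\mu\{0<|\eta-\frac12|\le u\}\le C_0u^\alpha$ for all $u>0$.

The margin condition is vacuous for $\alpha=0$ and $C_0=1$. Constants $c,C>0$ may change from line to line. They depend only on $M,d,f_{\min},f_{\max},L,\beta,\alpha,C_0$, and $C_q$ may also depend on a positive integer $q$. Norms $\|\cdot\|_{L^q}$ refer to the randomness of the sample. Throughout section 3,
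$$(\log n)^2\le\ell\le n/2,\qquad 1\le s\le\sqrt\ell,\qquad h:=(\ell/n)^{1/d_0}.\tag{2}$$
In Lemmas 3.3–3.6 we also take $h$ and $1/\ell$ to be below a sufficiently small constant.

For $\ell\le r\le2\ell$, define the weights
$$W_{r,i}=\nu\big(x_{(r)}(\theta)=x_i\mid A_r\big).$$
They are nonnegative, sum to one, and do not depend on the labels. If $s=1$ and $m\to\infty$ with $\ell$ fixed, the fraction of active units voting 1 tends to $\sum_iW_{\ell,i}y_i$. We bound the bias and the noise of such averages, and then account for finite $m$.

### 3.2 Bounding the bias

**Lemma 3.3.** *For each $x\in M$ there is an event $G$, determined by $x_1,\dots,x_n$, with $\Pr(G^c)\le Cne^{-c\ell}$, on which the following hold for all $\ell\le r\le2\ell$.*

*(i) $\nu(A_r)\ge c\ell/n$.*

*(ii) $\|\sum_iW_{r,i}(x_i-x)\|\le Ch^2$ and $\sum_iW_{r,i}\|x_i-x\|^2\le Ch^2$.*

*(iii) If $\eta$ is $(L,\beta)$-smooth, then $|\sum_iW_{r,i}\eta(x_i)-\eta(x)|\le Ch^\beta$.*

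Some response regions meet distant parts of $M$. Earlier analyses had to exclude these units. Part (ii) already includes their contribution, so Algorithm 1 can keep them.

### 3.3 Bounding the variance

We must rule out that a few training points set the thresholds of most active units. The main step is to show that a given point occupies a given rank for only an $O(1/n)$ fraction of directions.

**Lemma 3.4.** *Fix $x\in M$, $N\in\{n-1,n\}$ and an integer $j\in[\ell-1,2\ell]$. For $x_1,\dots,x_N$ i.i.d. from $\mu$, let*
$$\gamma=\nu\{\theta:\ \theta\cdot x_i>\theta\cdot x\text{ for exactly }j\text{ indices }i\}.$$
*Then $\|\gamma\|_{L^q}\le C_q/n$ for every $q$.*

***Sketch of proof:*** The rank of $x$ is monotone along each line $\theta=tx+z$. The admissible values of $t$ therefore lie between two consecutive order statistics. The isoperimetric inequality and the coarea formula compare the Gaussian measure of this interval with a uniform spacing.

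**Lemma 3.5.** *For $\ell\le r\le2\ell$ and every $q$, we have $\|\mathbb I_G\sum_iW_{r,i}^2\|_{L^q}\le C_q/\ell$.*

These bounds control the mean and the spread of the value stored by an active unit,
$$\bar\eta(x)=\mathbb E_\theta[w(\theta)\mid A_\ell],\qquad\sigma^2(x)=\mathbb E_\theta\big[(w(\theta)-\eta(x))^2\mid A_\ell\big].$$

**Lemma 3.6.** *If $\eta$ is $(L,\beta)$-smooth, then for every $q$,*
$$\|\mathbb I_G(\bar\eta(x)-\eta(x))\|_{L^q}\le C_q(h^\beta+\ell^{-1/2}),\qquad\|\mathbb I_G\,\sigma^2(x)\|_{L^q}\le C_q(h^\beta+1/s).$$

### 3.4 Convergence rate of Algorithm 1

Given $D_n$, the units are independent. Bernstein's inequality and Lemma 3.6 then give our first main result. The probability below is over $D_n$, the projections and the test pair.

**Theorem 3.7.** *Let $M$ and $\mu$ be as in section 3.1. Let $\eta$ be $(L,\beta)$-smooth with $0<\beta\le2$, and let the margin condition hold with exponent $\alpha\ge0$. Under (2), Algorithm 1 satisfies*
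$$\Pr(g(x)\ne y)-L^*\le C\left(\Big(\frac\ell n\Big)^{\beta/d_0}+\frac1{\sqrt\ell}+\frac1{\sqrt{ks}}+\frac1k\right)^{1+\alpha}.$$

**Corollary 3.8.** *Choose either*

*(i) $s=1$, $m=n$ and $k=\lceil n^{2\beta/(2\beta+d_0)}\rceil$, or*

*(ii) $s=k=\lceil n^{\beta/(2\beta+d_0)}\rceil$ and $m=\lfloor n/k\rfloor$.*

*Then*
$$\Pr(g(x)\ne y)-L^*=O\Big(n^{-\frac{\beta(1+\alpha)}{2\beta+d_0}}\Big).$$

Indeed, $\ell=k$ in (i), while $k^2\le\ell=O(k^2)$ in (ii).

*Remark* 3.9. This is the minimax exponent of Audibert and Tsybakov [2007]. Their lower bound uses densities that vanish on part of the domain. For our class, with $C_0$ large enough, the same Assouad argument works when $\alpha\beta\le1$, and in particular when $\alpha=0$. Take $\mu$ uniform and $\rho=n^{-1/(2\beta+d_0)}$. Add to $\frac12$ about $\rho^{\alpha\beta-d_0}$ separated bumps $\pm c\rho^\beta(1-\|x-z_i\|^2/\rho^2)_+^\beta$. The margin condition holds because $\rho^{\alpha\beta}\min\{1,u^{1/\beta}/\rho\}\le u^\alpha$. Changing one sign costs $O(n\rho^{2\beta+d_0})=O(1)$ in Kullback–Leibler divergence. Hence every classifier has worst-case excess risk $\Omega(\rho^{\beta(1+\alpha)})$.

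## 4 Inability of other readouts to adapt to the design

We now show that the choice of the threshold label is essential. Take $M=\mathcal S^{d_0}$, with uniform distribution $\mu_0$. Let $\mathcal P$ be the class of distributions with
$$\tfrac12\le\frac{d\mu}{d\mu_0}\le\tfrac32,\qquad\eta(x)=\tfrac12\pm\tfrac14x[1].$$
These satisfy our assumptions with $\beta=2$ and $\alpha=1$. Corollary 3.8 therefore gives excess risk $O(n^{-4/(4+d_0)})$ uniformly over $\mathcal P$.

Let $k=k_n$ and $m=m_n$ be any sequences in the usual sparse regime, $k\ge\log m$ and $k/m\to0$, and put $\ell=\lceil nk/m\rceil$. Fix $U\ge1$. *Rank weights* are real numbers $a_1,\dots,a_n$, depending on $n$, such that
$$\sum_ra_r=1,\qquad\sum_r|a_r|\le U,\qquad a_r=0\ \text{ for }r>U\ell.$$
They have *profile* $\lambda$ if $\sum_ra_r\delta_{r/\ell}$ converges weakly to the signed measure $\lambda$ on $[0,U]$. Every sequence of rank weights has a profile along a subsequence. Algorithm 1 has profile $\delta_1$. Region averaging has the uniform profile on $[0,1]$ when $\ell\to\infty$.

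**Theorem 4.1.** *Let $g_n$ be any of the following classifiers.*

*(a) Algorithm 1 with $w(\theta)$ replaced by $\sum_ra_ry_{(r)}(\theta)$, for rank weights with profile $\lambda\ne\delta_1$.*

*(b) The thresholding classifier of Sinha [2024]. It computes region averages on a second sample of size $n$, and averages them over the $t$ active units whose $\theta_j$ are closest to $x$. Here $t=\lceil t_0k\rceil$ for a fixed $t_0\in(0,1)$.*

*(c) The winners-take-all classifier of Sinha [2024]. It uses $m$ uniform unit directions, activates the $k$ closest to $x$, and averages their region averages.*

*(d) The weighted nearest neighbor rule $\mathbb I[\sum_ra_ry_{(r)}(x)\ge\frac12]$, for rank weights with profile $\lambda\ne\delta_0$.*

*Then*
$$\liminf_{n\to\infty}\ n^{\frac2{2+d_0}}\ \sup_{\mathcal P}\big(\Pr(g_n(x)\ne y)-L^*\big)>0.$$

***Sketch of proof:*** Let $\rho\asymp(k/m)^{1/d_0}$ be the neighborhood radius. If $\rho\le n^{-1/(2+d_0)}$, the rule sees too few labels near the decision boundary. Otherwise, perturb the density by a sine wave with wavelength of order $\rho$. The first-order bias is an entire function of the frequency, and its Taylor coefficients determine $\lambda$. In case (a), it vanishes identically only if $\lambda=\delta_1$.

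*Remark* 4.2. The exponent $2/(2+d_0)$ is that of Corollary 3.8 with $\beta=\alpha=1$. In the worst case, these classifiers gain nothing from smoothness of $\eta$ beyond Lipschitz continuity. By Theorems 3.7 and 4.1, $\delta_1$ is the unique profile with which the thresholding code can do better.

## 5 Conclusions, limitations and future work

The labels that empirical thresholding discards are enough to build a design-adaptive classifier. They extend the optimal rates of EaS classification from $\beta\le1$ to $\beta\le2$, and no other rank profile achieves this.

The analysis has several limitations. We assume that $M$ has no boundary, since nonnegative weights cannot remove first-order bias at a boundary point. As in Sinha [2024], the constants may depend exponentially on $d$, and the choice of $k/m$ uses $\beta$ and $d_0$. For a given $n$, Corollary 3.8 uses more units than region averaging, and we do not know the smallest possible width. We have not evaluated the classifier empirically. It also remains open whether some other EaS readout, learned separately by each unit, is design-adaptive for $\beta>2$.

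## A Proofs from section 3

### A.1 Geometric preliminaries

Let $P_x$ be the orthogonal projection onto the tangent space of $M$ at $x$. Since $M$ lies in the sphere, $P_xx=0$. Write $\mathcal H$ for $(d_0-1)$-dimensional Hausdorff measure. We use three standard properties of compact smooth manifolds without boundary.

- **(M1)** There is $\kappa$ such that $\|(I-P_x)(x'-x)\|\le\kappa\|x'-x\|^2$ for all $x,x'\in M$. Unit-speed geodesics have acceleration at most $2\kappa$ in $\mathbb R^d$.
- **(M2)** For $x\in M$, we have $\mu(B(x,\rho))\le C\rho^{d_0}$ for all $\rho>0$, and $\mu(B(x,\rho))\ge c\rho^{d_0}$ for $\rho\le2$.
- **(M3)** Let $d_0\ge2$. For small $\rho$, we have $\mathcal H(M\cap\partial B(x,\rho))\le C\rho^{d_0-1}$. Every open $O\subset M$ of sufficiently small measure satisfies the isoperimetric inequality $\mathcal H(\partial O)\ge c\,\mu(O)^{(d_0-1)/d_0}$ [Bérard and Meyer, 1982].

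**Lemma A.1.** *Let $x^*$ maximize $\theta\cdot x'$ over $M$. Then for all $x'\in M$,*
$$\theta\cdot(x^*-x')\le\kappa\|\theta\|\,\|x'-x^*\|^2,\qquad\|P_{x'}\theta\|^2\le4\kappa\|\theta\|\ \theta\cdot(x^*-x').$$

*Proof.* The first inequality follows from $P_{x^*}\theta=0$ and (M1). For the second, follow the geodesic from $x'$ in the direction of $P_{x'}\theta$ for time $u$. By (M1), $\theta\cdot x^*\ge\theta\cdot x'+u\|P_{x'}\theta\|-\kappa\|\theta\|u^2$. Now optimize over $u\ge0$. $\square$

We often write $\theta=tx+z$ with $z\perp x$. Under $\nu$, the components $t$ and $z$ are independent standard Gaussians. For a unit vector $x'$,
$$\theta\cdot(x'-x)=z\cdot(x'-x)-\tfrac t2\|x'-x\|^2.\tag{3}$$

### A.2 Proof of Lemma 3.3

Let $G$ be the event that

- the points $x,x_1,\dots,x_n$ are distinct,
- every ball $B(x',C_1h)$ with $x'\in M$ contains at least $2\ell$ sample points, and
- $B(x,c_1h)$ contains fewer than $\ell$ sample points.

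By (M2), $M$ has a $(C_1h/2)$-net with at most $Cn$ points. For large $C_1$ and small $c_1$, Chernoff's bound and a union bound give $\Pr(G^c)\le Cne^{-c\ell}$. Assume that $G$ holds.

(i) Suppose $t\ge2\kappa+2$, $\|z\|\le1$ and $\|P_xz\|\le c_1h$. This event has $\nu$-probability at least $ch^{d_0}=c\ell/n$. If $x'\in M$ and $\rho=\|x'-x\|>c_1h$, then (3) and (M1) give
$$\theta\cdot(x'-x)\le c_1h\rho+\kappa\rho^2-(\kappa+1)\rho^2<0.$$
So fewer than $\ell$ sample points have a larger response than $x$, and $\theta\in A_\ell\subset A_r$.

(ii) The ball $B(x^*,C_1h)$ contains at least $r$ sample points. By Lemma A.1, $\tau_r(\theta)\ge\theta\cdot x^*-Ch^2\|\theta\|$. Hence
$$(\theta\cdot x-\tau_r(\theta))_+\le Ch^2\|\theta\|\,\mathbb I[\theta\in A_r].$$
The set $A_r$ is a cone, so the event $\theta\in A_r$ is independent of $\|\theta\|$. The right side of (1) therefore has norm at most $Ch^2d\,\nu(A_r)$. Dividing by $\nu(A_r)$ proves the first bound. The second follows from the first, because $\|x_i-x\|^2=2x\cdot(x-x_i)$.

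(iii) By Definition 3.2, part (ii) and Jensen's inequality, the bias is at most $LCh^2+L(Ch^2)^{\beta/2}\le Ch^\beta$. $\square$

### A.3 Proof of Lemma 3.4

Put $p=\ell/n=h^{d_0}$ and define
$$T=\big\{\theta:\ p/2\le\mu\{x':\theta\cdot x'>\theta\cdot x\}\le4p\big\}.$$
For a fixed $\theta\notin T$, Chernoff's bound shows that exactly $j$ responses exceed $\theta\cdot x$ with probability at most $e^{-c\ell}$. The contribution of $T^c$ to $\gamma$ lies in $[0,1]$ and has mean at most $e^{-c\ell}$. By (2), its $L^q$ norm is at most $e^{-c\ell/q}\le C_q/n$. It remains to bound the contribution $\gamma_T$ of $T$.

**Step 1: level sets.** Let $\theta\in T$ and $\Sigma_\theta=\{x'\in M:\theta\cdot x'=\theta\cdot x\}$. For large $C$, the ball $B(x^*,Ch)$ has mass greater than $4p$. It therefore contains a point of $M$ whose response is at most $\theta\cdot x$. The first part of Lemma A.1 gives $\theta\cdot(x^*-x)\le Ch^2\|\theta\|$. The second part then gives
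$$\|P_{x'}\theta\|\le Ch\|\theta\|\quad\text{for all }x'\in\Sigma_\theta,\text{ including }x'=x.\tag{4}$$

Let $B_0=B(x,\delta h)$. We claim that, for a sufficiently small constant $\delta$,
$$\mathcal H(\Sigma_\theta\setminus B_0)\ge ch^{d_0-1}.\tag{5}$$
The open set $O=\{x'\in M:\theta\cdot x'>\theta\cdot x\}\setminus B_0$ has mass between $p/4$ and $4p$. Its boundary lies in $(\Sigma_\theta\setminus B_0)\cup(M\cap\partial B_0)$.

If $d_0\ge2$, then (M3) gives $\mathcal H(\Sigma_\theta\setminus B_0)\ge ch^{d_0-1}-C(\delta h)^{d_0-1}$, which proves (5).

If $d_0=1$, every component of $M\setminus B_0$ has mass at least $c>4p$. A component that meets $O$ must then contain a boundary point of $O$. So $\Sigma_\theta\setminus B_0$ is nonempty, which is (5).

**Step 2: comparison along a line.** Fix $z\perp x$ and let $\theta=tx+z$. For $x'\ne x$, put $\psi_z(x')=2z\cdot x'/\|x'-x\|^2$. By (3),
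$$\theta\cdot(x'-x)=\tfrac12(\psi_z(x')-t)\,\|x'-x\|^2.\tag{6}$$
Thus $\{\psi_z=t\}=\Sigma_\theta\setminus\{x\}$. Differentiating (6) along $M$ gives $\nabla\psi_z(x')=2P_{x'}\theta/\|x'-x\|^2$ on this set. If $\theta\in T$, then (4) yields $\|\nabla\psi_z\|\le C\|\theta\|/h$ on $\Sigma_\theta\setminus B_0$.

Let $\phi$ be the standard normal density, and define
$$I_z=\{t:tx+z\in T\},\qquad\Lambda(z)=\sup_{t\in I_z}\|tx+z\|\,\phi(t),$$
with $\sup\emptyset=0$. For every Borel set $J\subset I_z$, the bound (5) and the coarea formula give
$$ch^{d_0-1}\int_J\phi(t)\,dt\le\int_{\{\psi_z\in J\}\setminus B_0}\phi(\psi_z)\,\|\nabla\psi_z\|\,d\mathrm{vol}\le\frac{C\Lambda(z)}h\,\mu\{\psi_z\in J\}.$$
That is,
$$\int_J\phi(t)\,dt\le\frac{C\Lambda(z)}p\,\mu\{\psi_z\in J\}.\tag{7}$$

Next we bound $\mathbb E_z\Lambda(z)$. Write $z=z_1+z_2$ with $z_1=P_xz=P_x\theta$. If $t\in I_z$, then $\|z_1\|\le Ch\|\theta\|$ by (4). Since $h$ is small, this also gives $\|\theta\|\le2(|t|+\|z_2\|)$. Splitting according to $b\le|t|<b+1$,
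$$\Lambda(z)\le\sum_{b\ge0}2(b+1+\|z_2\|)\,\phi(b)\ \mathbb I\big[\|z_1\|\le Ch(b+1+\|z_2\|)\big].$$
The vector $z_1$ is a $d_0$-dimensional standard Gaussian, independent of $z_2$. Therefore
$$\mathbb E_z\Lambda(z)\le Ch^{d_0}\sum_{b\ge0}\phi(b)\,\mathbb E(b+1+\|z_2\|)^{d_0+1}\le Cp.\tag{8}$$

**Step 3: spacings.** By (6), $\theta\cdot x_i>\theta\cdot x$ if and only if $\psi_z(x_i)>t$. Apart from one endpoint, the values of $t$ with exactly $j$ such indices form the open interval between the $j$-th and $(j+1)$-th largest of the i.i.d. variables $\psi_z(x_i)$.

Let $Q_z$ be the mass of this interval under their common law. By the quantile transform, $Q_z$ is stochastically dominated by a spacing of $N$ uniform variables, even if the law has atoms. Such a spacing is $\mathrm{Beta}(1,N)$, so $\|Q_z\|_{L^q}\le q/N$.

By (7), $\gamma_T\le(C/p)\,\mathbb E_z[\Lambda(z)Q_z]$. Minkowski's inequality and (8) now give $\|\gamma_T\|_{L^q}\le Cq/N$. $\square$

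### A.4 Proof of Lemma 3.5

We may assume $q\ge d_0+2$. Write $W_i=W_{r,i}$ and $\gamma_i=\nu\{\theta:x_{(r)}(\theta)=x_i\}$. On $G$, Lemma 3.3(i) gives $W_i\le C(n/\ell)\gamma_i$. Condition on $x_i$ and apply Lemma 3.4 at the point $x_i$, with $N=n-1$ and $j=r-1$. This gives
$$\mathbb E[\mathbb I_GW_i^{q+1}\mid x_i]\le C_q\ell^{-q-1}.\tag{9}$$

Let $S_0=\{i:\|x_i-x\|\le h\}$, and let $S_b=\{i:2^{b-1}h<\|x_i-x\|\le2^bh\}$ for $b\ge1$. On $G$, Lemma 3.3(ii) gives $\sum_{S_b}W_i\le C4^{-b}$. By Hölder's inequality,
$$\Big(\sum_{S_b}W_i^2\Big)^q\le\Big(\sum_{S_b}W_i\Big)^{q-1}\sum_{S_b}W_i^{q+1}.$$
By (M2), $\mathbb E|S_b|\le C2^{bd_0}\ell$. Together with (9), this yields
$$\mathbb E\Big[\mathbb I_G\Big(\sum_{S_b}W_i^2\Big)^q\Big]\le C_q\,4^{-b(q-1)}\,2^{bd_0}\,\ell^{-q}\le C_q\,(2^{-b}/\ell)^q.$$
Take $q$-th roots and sum over $b$. $\square$

### A.5 Proof of Lemma 3.6

Let $\ell\le r\le\ell+s-1$. Given the inputs, the variables $y_i-\eta(x_i)$ are independent, centered and bounded. By Hoeffding's inequality, the conditional $2q$-th moment of $\sum_iW_{r,i}(y_i-\eta(x_i))$ is at most $C_q(\sum_iW_{r,i}^2)^q$. Lemmas 3.5 and 3.3(iii) therefore give
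$$\big\|\mathbb I_G\big(\mathbb E_\theta[y_{(r)}\mid A_r]-\eta(x)\big)\big\|_{L^q}\le C_q(h^\beta+\ell^{-1/2}).\tag{10}$$

Since $A_\ell\subset A_r$, replacing $A_r$ by $A_\ell$ changes the conditional mean of any $[0,1]$-valued function by at most
$$\Xi=\nu(A_{\ell+s-1}\setminus A_\ell)/\nu(A_\ell).$$
On $A_{\ell+s-1}\setminus A_\ell$, the number of responses exceeding $\theta\cdot x$ takes one of the $s-1$ values $\ell,\dots,\ell+s-2$. Lemmas 3.4 and 3.3(i) give
$$\|\mathbb I_G\,\Xi\|_{L^q}\le C_qs/\ell\le C_q\ell^{-1/2}\le C_q/s.$$
Making this replacement in (10) and averaging over $r$ proves the first bound.

For the second bound, write
$$(w(\theta)-\eta(x))^2\le\frac2s\sum_r\big(\eta(x_{(r)})-\eta(x)\big)^2+2\Big(\frac1s\sum_r\big(y_{(r)}-\eta(x_{(r)})\big)\Big)^2.$$
Definition 3.2 implies $(\eta(x')-\eta(x))^2\le C\|x'-x\|^\beta$, since $2\min(1,\beta)\ge\beta$. By Lemma 3.3(ii) and Jensen's inequality, on $G$ the first term has mean at most $Ch^\beta+2\Xi$ given $A_\ell$.

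For fixed inputs and fixed $\theta$, the second term has $L^q$ norm at most $C_q/s$ over the labels, by Hoeffding's inequality. The set $A_\ell$ does not depend on the labels. Minkowski's inequality therefore preserves this bound when we average over $\theta\in A_\ell$. $\square$

### A.6 Proof of Theorem 3.7

Put $\varepsilon=h^\beta+\ell^{-1/2}+(ks)^{-1/2}+k^{-1}$. The claim is trivial unless $\varepsilon$ is small, so we may assume that the lemmas apply. Fix $x$ with $\Delta:=|\eta(x)-\frac12|\ge\varepsilon$, and let $g_*$ be the Bayes classifier. By Lemma 3.6 and Markov's inequality,
$$\Pr\big(G\cap\{|\bar\eta(x)-\eta(x)|>\Delta/2\}\big)\le C_q(\varepsilon/\Delta)^q.$$

Now condition on a sample for which $G$ holds and $|\bar\eta(x)-\eta(x)|\le\Delta/2$. The $m$ summands defining $g(x)$ are i.i.d. and bounded by $\frac12$. Their mean has the sign of $\eta(x)-\frac12$ and has magnitude at least $\nu(A_\ell)\Delta/2$. Their second moment is at most $2\nu(A_\ell)(\sigma^2(x)+\Delta^2)$. Also $m\nu(A_\ell)\ge cm\ell/n\ge ck$. By Bernstein's inequality, the conditional probability that $g(x)\ne g_*(x)$ is at most
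$$\exp\Big(-\frac{ck\Delta^2}{\sigma^2(x)+\Delta}\Big)\le C_q\Big(\frac{\sigma^2(x)+\Delta}{k\Delta^2}\Big)^q.$$
Take expectations using Lemma 3.6. Since $(h^\beta+1/s)/k\le2\varepsilon^2$ and $1/k\le\varepsilon\le\Delta$, we obtain
$$\Pr(g(x)\ne g_*(x))\le C_q(\varepsilon/\Delta)^q+Cne^{-c\ell}.$$

The excess risk equals $\int2|\eta(x)-\frac12|\Pr(g(x)\ne g_*(x))\,\mu(dx)$. Split the integral into the sets where $|\eta-\frac12|\le\varepsilon$ and where $2^b\varepsilon<|\eta-\frac12|\le2^{b+1}\varepsilon$, for $b\ge0$. The margin condition bounds it by
$$C_q\,\varepsilon^{1+\alpha}\Big(1+\sum_{b\ge0}2^{b(1+\alpha-q)}\Big)+Cne^{-c\ell}.$$
Choose $q>1+\alpha$. The last term is $O(\varepsilon^{1+\alpha})$, because $\ell\ge(\log n)^2$ and $\varepsilon\ge n^{-1/2}$. $\square$

## B Proof of Theorem 4.1

Distances on the sphere are now geodesic, and the *direction* of unit $j$ is $\theta_j/\|\theta_j\|$. Constants may also depend on $U$, $t_0$ and $\lambda$. Let $\rho\asymp(k/m)^{1/d_0}$ be the radius of a cap of $\mu_0$-mass $k/m$. Put $\rho_*=n^{-1/(2+d_0)}$ and $\bar\rho=\max(\rho,\rho_*)$. The hypotheses imply $k\to\infty$. By passing to subsequences, it suffices to treat the cases $\rho\le\rho_*$ and $\rho\ge\rho_*$ separately.

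Let $E$ be the event that every cap of radius $C_2\bar\rho$ contains more than $U\ell$ points of each sample and more than $k$ directions. We have $n\bar\rho^{d_0}\ge c\max(\ell,n^{2/(2+d_0)})$ and $m\bar\rho^{d_0}\ge ck\ge c\log m$. For large $C_2$, Chernoff's bound over a net of size $O(\bar\rho^{-d_0})=O(\min(m,n))$ gives $\Pr(E)\to1$, uniformly over $\mathcal P$. On $E$, each of the four rules uses at $x$ only the labels within distance $2C_2\bar\rho$ of $x$.

### B.1 Small neighborhoods: $\rho\le\rho_*$

Take $\mu=\mu_0$ and compare the two signs of $\eta$. Fix $x$ with $\rho_*\le x[1]\le2\rho_*$. The two Bayes labels at $x$ are opposite.

Condition on the projections and the inputs. Each label within distance $2C_2\rho_*$ of $x$ contributes $O(\rho_*^2)$ to the Kullback–Leibler divergence between the two laws. The expected number of these labels is $O(n\rho_*^{d_0})=O(\rho_*^{-2})$. So, with probability at least $\frac12$, the event $E$ holds and their total divergence is at most $C$.

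The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [Tsybakov, 2009, Lemma 2.6]. Hence the two probabilities of missing the Bayes label at $x$ sum to at least $c$. The strip of such $x$ has mass of order $\rho_*$, and a mistake there costs order $\rho_*$. One of the two distributions therefore has excess risk at least $c\rho_*^2$.

### B.2 Large neighborhoods: $\rho\ge\rho_*$

Here $\ell\sim nk/m\to\infty$. We will choose constants $\xi\in(0,1)$ and $\zeta$, with $|\zeta|$ small. Take
$$\eta(x')=\tfrac12+\tfrac14x'[1],\qquad\frac{d\mu}{d\mu_0}(x')=1+\zeta\sin(\xi x'[1]/\rho).$$
The perturbation is odd, so this distribution belongs to $\mathcal P$. Fix $z\in[-1,1]$ and a test point $x$ with $x[1]=\sin(\rho z)$. By symmetry, the law of $g_n(x)$ depends on $x$ only through $z$.

**Step 1: the local limit.** Use normal coordinates $v\in\mathbb R^{d_0}$ about the point of the equator nearest to $x$. Magnify them by $1/\rho$, and let the first axis be perpendicular to the equator. Then $x$ has coordinates $ze_1$. Uniformly on bounded sets, rescaled distances become Euclidean, $x'[1]/\rho$ tends to $v_1$, and $d\mu/d\mu_0$ tends to $f_\infty(v)=1+\zeta\sin(\xi v_1)$.

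Let $\mathbb B$ be the unit ball of $\mathbb R^{d_0}$, and let $|\cdot|$ denote volume. Define $R(v,u)$ and $D_z$ by
$$\int_{B(v,R(v,u))}f_\infty=u|\mathbb B|,\qquad D_z=\{v:\|v-ze_1\|\le R(v,1)\}.$$
Let $\Gamma(v,R)$ and $\bar\Gamma(v,R)$ be the $f_\infty$-weighted means of the first coordinate over $\partial B(v,R)$ and over $B(v,R)$, respectively, with $\Gamma(v,0)=v_1$.

We have $R(v,u)=u^{1/d_0}(1+O(\zeta))$ and $\nabla_vR(v,1)=O(\zeta)$. For small $\zeta$, the set $D_z$ therefore has a null boundary and varies continuously with $z$. Its symmetric difference with $ze_1+\mathbb B$ has volume $O(\zeta)$. In case (b), we take $|\zeta|$ small enough that $|D_z|>t_0|\mathbb B|$.

On $E$, only a bounded window matters. Apply the Glivenko–Cantelli theorem for balls in this window, both to the directions and to the sample points. Since $k,\ell\to\infty$, the following hold in probability.

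1. Uniformly over bounded $v$ and $r\le U\ell$, the $r$-th nearest sample point to $v$ is at distance $R(v,r/\ell)+o(1)$.
2. Up to $o(k)$ exceptions, the active units are those with direction in $D_z$ in cases (a) and (b), and in $ze_1+\mathbb B$ in case (c). In (a) and (b), their number is $k(|D_z|/|\mathbb B|+o(1))$.
3. Uniformly over active units, the response region of a unit at $v$ lies between two balls centered at $v$. Their radii are $R(v,1)\pm o(1)$ in (b) and $1\pm o(1)$ in (c). The region thus contains training points, and their mean first coordinate is $\bar\Gamma(v,R(v,1))+o(1)$ in (b) and $\bar\Gamma(v,1)+o(1)$ in (c).

Consequently there is an event $E'\subset E$, with $\Pr(E')\to1$, on which
$$g_n(x)=\mathbb I\Big[\sum_ic_i(y_i-\tfrac12)\ge0\Big],\qquad\sum_ic_i=1,\quad\sum_i|c_i|\le U.$$
Here $c_i=0$ for points farther than $2C_2\rho$ from $x$, and neither $E'$ nor the $c_i$ depend on the labels. The variable $Z=\mathbb I_{E'}\sum_ic_ix_i[1]/\rho$ is therefore bounded by a constant. We claim that $\mathbb EZ\to V(z)$, where
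$$V(z)=\begin{cases}\operatorname{avg}_{v\in D_z}\int\Gamma(v,R(v,u))\,\lambda(du)&\text{in (a) and (b)},\\[2pt]\operatorname{avg}_{v\in ze_1+\mathbb B}\ \bar\Gamma(v,1)&\text{in (c)},\\[2pt]\int\Gamma(ze_1,R(ze_1,u))\,\lambda(du)&\text{in (d)}.\end{cases}$$
In cases (b) and (c), $\lambda$ denotes the uniform distribution on $[0,1]$.

For (a) and (d), fix a center $v$ and condition on its distances to all sample points. These distances determine the ranks, and also whether a unit at $v$ is active. Each sample point is then distributed on its geodesic sphere about $v$ with density proportional to $d\mu/d\mu_0$. By item 1, the rank-weighted first coordinate has conditional mean $\sum_ra_r\Gamma(v,R(v,r/\ell))+o(1)$. This tends to the integral against $\lambda$, because the integrand is continuous in $u$. That proves (d).

For (a), replace the number of active units in the normalization by $k|D_z|/|\mathbb B|$, and take expectations one unit at a time. The error is $o(1)$ by item 2, since contributions from the window are bounded and the number of directions in it, divided by $k$, is bounded in $L^2$.

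Case (c) follows from items 2 and 3.

In case (b), active rows satisfy $\|\theta_j-x\|=\big|\|\theta_j\|-1\big|+O(\rho)$. The row lengths have a continuous law and are independent of the directions and the data. So, up to $o(k)$ exceptions, the selected rows are the $t$ active rows whose lengths are nearest to 1. These form a uniformly random $t$-subset of the active rows, and the selection does not affect the limit of $\mathbb EZ$. The claim now follows from items 2 and 3, since $\bar\Gamma(v,R(v,1))=\int_0^1\Gamma(v,R(v,u))\,du$.

**Step 2: the limiting bias is nonzero.** Write $R=R(v,1)$. Differentiating the equation that defines $R$ with respect to $v_1$ gives
$$\Gamma(v,R)=v_1-R\,\partial_1R=\tfrac12\partial_1\big(\|v\|^2-R^2\big).$$
The function $\min(\|v\|^2-R^2,0)$ is Lipschitz and supported on the compact set $D_0$. Its partial derivatives integrate to zero, so
$$\int_{D_0}\Gamma(v,R(v,1))\,dv=0.\tag{11}$$
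This is the flat counterpart of Lemma 3.1.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^{d_0}$, and put
$$\Psi_\xi(u)=u^{1/d_0}\,\mathbb E\big[\omega_1\sin(\xi u^{1/d_0}\omega_1)\big].$$
Expanding in $\zeta$ and using the symmetry of $\omega$, we get, uniformly in $v$ and $u\le U$,
$$\Gamma(v,R(v,u))=v_1+\zeta\cos(\xi v_1)\Psi_\xi(u)+O(\zeta^2),$$
$$\bar\Gamma(v,1)=v_1+\zeta\cos(\xi v_1)\int_0^1\Psi_\xi(u)\,du+O(\zeta^2).$$
In (a) and (b), subtract (11) from the integral defining $V(0)$. In (c) and (d), use $\Psi_\xi(0)=0$. In all four cases,
$$V(0)=\zeta\,\chi(\xi)\int\Psi_\xi\,d(\lambda-\lambda_0)+O(\zeta^2).\tag{12}$$
Here $\lambda_0=\delta_1$ in (a) and (b), and $\lambda_0=\delta_0$ in (c) and (d). The factor $\chi(\xi)$ equals $\operatorname{avg}_{\mathbb B}\cos(\xi v_1)$ in (a)–(c) and equals 1 in (d). It is positive for $0<\xi<1$.

The integral in (12) is an entire function of $\xi$. For $j\ge1$, its coefficient of $\xi^{2j-1}$ is a nonzero multiple of $\int u^{2j/d_0}\,d(\lambda-\lambda_0)$. Suppose all these coefficients vanish. Since $\lambda-\lambda_0$ has total mass zero, it then annihilates every polynomial in $u^{2/d_0}$. The Weierstrass theorem forces $\lambda=\lambda_0$, which is false in each of the four cases.

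The integral is therefore nonzero for some $\xi\in(0,1)$. Choose $\zeta$ small and of the same sign as the integral. Then $V(0)>0$. By continuity, there are $c,\delta>0$ such that $V(z)\ge c$ for all $z\in[-\delta,0]$.

**Step 3: from bias to excess risk.** Let $z\in[-\delta,0)$, so that the Bayes label at $x$ is 0. Since $Z$ is bounded and $\mathbb EZ\to V(z)\ge c$, we have $\liminf_n\Pr(Z>0)\ge c$, after decreasing $c$. On $E'$,
$$\sum_ic_i(y_i-\tfrac12)=\frac{\rho Z}4+N,\qquad N=\sum_ic_i(y_i-\eta(x_i)).$$

Condition on the inputs and the projections. A Bernoulli variable with mean in $[\frac14,\frac34]$ has kurtosis at most 3, so $\mathbb EN^4\le3(\mathbb EN^2)^2$. Hölder's inequality gives $\mathbb E|N|\ge(\mathbb EN^2/3)^{1/2}$. Since $\mathbb EN=0$, we have $\mathbb EN_+=\frac12\mathbb E|N|$, and the Cauchy–Schwarz inequality yields
$$\Pr(N>0)\ge\frac{(\mathbb EN_+)^2}{\mathbb EN^2}\ge\frac1{12}.$$
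Hence $\liminf_n\Pr(g_n(x)=1)\ge c/12$ for every $z\in[-\delta,0)$.

The excess risk is at least $c\rho^2\int_{-\delta}^0|z|\Pr(g_n(x)=1)\,dz$. By Fatou's lemma, for all large $n$ this is at least $c'\rho^2\ge c'\rho_*^2=c'n^{-2/(2+d_0)}$, for some $c'>0$. $\square$
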